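\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\eps{\varepsilon}\def\bs{\boldsymbol}\def\d{\mathrm{d}}
\def\sE{\mathbb{E}}\def\sP{\mathbb{P}}\def\sR{\mathbb{R}}
\def\cC{\mathcal{C}}\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cI{\mathcal{I}}
\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\cV{\mathcal{V}}
\def\la{\langle}\def\ra{\rangle}
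\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Bayes-optimal regret up to a constant factor for continuous-time episodic reinforcement learning with nonlinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider episodic reinforcement learning for a controlled diffusion whose drift is an unknown linear combination of $q$ known nonlinear features. Under a given prior, the best trade-off between exploration and exploitation is the solution of a dual control problem. We show that an algorithm which never plans beyond one episode comes within a constant factor of it. For every prior on a bounded set, its regret over $N$ episodes is at most $q+1+\eps$ times the Bayes-optimal regret, plus $\cO(\eps^{-6}(\ln N)^4)$. The features and costs need only be measurable and satisfy growth bounds, and the action set is arbitrary. The algorithm runs $\cO(\eps^{-4}(\ln N)^3)$ cycles, each a D-optimal design in which policies are priced by their posterior expected regret. The same factor is attainable for the minimax regret over any parameter set. For the linear-convex models of Szpruch, Treetanthiploet and Zhang, including constrained and nonsmooth ones, a constant factor is achieved by spending equal regret on one fixed exploration policy and on an explicit greedy feedback. The proofs use a comparison between adaptive and Gaussian experiments which holds once an auxiliary Gaussian observation is added to both.

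\medskip
\noindent\textbf{Key words.} Continuous-time reinforcement learning, dual control, Bayesian regret, linear-convex, optimal design, comparison of experiments

\medskip
\noindent\textbf{AMS subject classifications.} 68Q32, 93E35, 93E20, 62K05, 62B15

\section{Introduction}

An agent that controls an unknown system has to decide how much performance to give up in order to learn. Szpruch, Treetanthiploet and Zhang \cite{STZ} formulate this question for continuous-time episodic reinforcement learning (RL), with the unknown parameter modelled as a random variable. For linear dynamics and convex costs, they alternate between an exploration policy and a greedy one on a prescribed schedule. Their regret bounds have order $N^{2/3}$, $N^{1/2}$ or $1$, up to logarithms, depending on the regularity of the costs and on whether greedy policies explore by themselves.

Such bounds hold for whole classes of problems. They do not say whether the trade-off is right for the problem at hand. Once the law of the parameter is given, there is a smallest achievable regret, and it depends on how the prior, the costs and the dynamics interact. It can be far below the worst-case rate. Attaining it is the dual control problem of Feldbaum \cite{Fel}, which requires dynamic programming over all future posteriors.

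This paper gives a simple algorithm that attains this smallest regret up to a constant factor and a polylogarithmic term, for every prior and for general nonlinear models. We first describe the underlying control problem.

\subsection{Control problem with known parameter}

Fix $T>0$, $x_0\in\sR^d$ and a measurable action space $\mathbf A$. Let $\varphi:[0,T]\times\sR^d\times\mathbf A\to\sR^q$, $f:[0,T]\times\sR^d\times\mathbf A\to\sR\cup\{\infty\}$ and $g:\sR^d\to\sR$ be known measurable functions. A \emph{policy} is a progressively measurable map $\psi:[0,T]\times C([0,T];\sR^d)\to\mathbf A$, and $\cV$ is a given class of policies. For $\theta\in\sR^{d\times q}$ and $\psi\in\cV$, the state follows
\begin{equation}\label{eq:sde}
\d X_t=\theta Z_t\,\d t+\d W_t,\quad X_0=x_0,\qquad Z_t=\varphi(t,X_t,\alpha_t),\quad \alpha_t=\psi(t,X),
\end{equation}
where $W$ is a standard Brownian motion. In all cases below, $Z_t$ grows at most linearly in $\sup_{s\le t}|X_s|$. Hence \eqref{eq:sde} has a unique weak solution, whose law is given by Girsanov's theorem \cite[Sections 3.5 and 5.3]{KS}. Define
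\[
J(\psi;\theta)\coloneqq\sE_\theta\bigg[\int_0^Tf(t,X_t,\alpha_t)\,\d t+g(X_T)\bigg],\qquad V^\star(\theta)\coloneqq\inf_{\psi\in\cV}J(\psi;\theta).
\]
The \emph{gap} and the \emph{information matrix} of a policy are
\[
\Delta(\psi,\theta)\coloneqq J(\psi;\theta)-V^\star(\theta),\qquad \cI(\psi,\theta)\coloneqq\sE_\theta\int_0^TZ_tZ_t^\top\d t .
\]
As in \cite{STZ}, the parameter is bounded and an exploration policy is available.

\begin{Assumption}\label{H:basic}
$\Theta\subset\sR^{d\times q}$ is a nonempty bounded Borel set. There are $\psi^e\in\cV$ and $\lambda_0>0$ such that $\cI(\psi^e,\theta)\succeq\lambda_0I_q$ for all $\theta\in\Theta$.
\end{Assumption}

Our general result needs only a growth condition in addition.

\begin{Assumption}\label{H:growth}
There is $L\ge0$ such that for all $\psi\in\cV$, $t\in[0,T]$ and continuous paths $x$,
\[
|\varphi(t,x_t,\psi(t,x))|^2+|f(t,x_t,\psi(t,x))|+|g(x_t)|\le L\big(1+\sup\nolimits_{s\le t}|x_s|^2\big).
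\]
\end{Assumption}

\begin{Remark}\label{rmk:scope}
If the bound in (H.\ref{H:growth}) holds uniformly over actions, then $\cV$ may be the class of all policies. Finite action sets, bang-bang problems, and discontinuous or nonconvex costs are allowed. The policy $\psi^e$ may be replaced, with the same proofs, by a finite list of policies whose information matrices have a uniformly positive definite sum.
\end{Remark}

We treat the linear-convex (LC) models of \cite{GHZ,STZ} separately. There we impose no common bound on the controls, and we obtain a more explicit algorithm.

\begin{Assumption}\label{H:lc}
$\mathbf A=\sR^p$ and $\varphi(t,x,a)=(x,a)$, so that $q=d+p$ and $\theta=(A,B)$. Moreover:
\begin{enumerate}[(1)]
\item $f(t,x,a)=f_0(t,x,a)+h(a)$, where $h$ is proper, lower semicontinuous and convex. The function $f_0$ is convex in $a$. Uniformly in $t$, its gradient in $(x,a)$ is Lipschitz, and its value and gradient at the origin are bounded.
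\item For some $\lambda>0$, $f(t,x,a)-\frac\lambda2|a|^2$ is convex in $(x,a)$. The function $g$ is convex and has a Lipschitz gradient.
\item $\cV$ consists of all policies with $|\psi(t,x)|\le c_\psi(1+\sup_{s\le t}|x_s|)$ for some $c_\psi<\infty$. The policy $\psi^e$ is a Lipschitz state feedback whose running cost has quadratic growth.
\end{enumerate}
\end{Assumption}

By \cite[Proposition 3.3 and Lemma 6.1]{STZ}, a suitable $\psi^e$ exists whenever the domain of $h$ spans $\sR^p$.

\subsection{Cycle-based learning algorithm and our contributions}

\paragraph{The benchmark.}
Let $\cR^\star(N,\mu_0)$ be the smallest expected regret over $N$ episodes when the parameter has law $\mu_0$. The infimum is over all learning algorithms with policies in $\cV$. They may know the prior and the horizon, randomise, and use path-dependent policies to learn within an episode. The prior may be discrete or singular, and its coordinates may be arbitrarily dependent.

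\paragraph{Information per unit of regret.}
By incurring regret, an agent gets through episodes and collects information. Which information will be useful depends on the distant future, and this is why dual control is hard. However, a single mixture of policies delivers, per unit of regret, essentially a fraction $1/(q+1)$ of the episodes and of the information that any policy can deliver, in all directions at once. It is a D-optimal design for one episode. Our algorithm runs this design, updates the posterior and repeats.
\begin{itemize}
\item Under (H.\ref{H:basic}) and (H.\ref{H:growth}), its regret is at most $(q+1+\eps)\cR^\star(N,\mu_0)+\cO(\eps^{-6}(\ln N)^4)$, uniformly over priors (Theorem \ref{thm:main}). It therefore inherits the expected regret bound of any other algorithm, without knowing the structure that makes the bound true.
\item For every learning algorithm, some mixture of ours satisfies the same comparison at each $\theta\in\Theta$. In particular, the minimax regret over any parameter set is attained up to the same factor and additive term (Corollary \ref{cor:minimax}).
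\end{itemize}

\paragraph{Separation of exploration and exploitation.}
The Phased Exploration and Greedy Exploitation scheme of \cite{RT,STZ} explores with one fixed policy, whatever has been learnt so far.
\begin{itemize}
\item For every LC model and every prior, this costs only a constant factor and a polylogarithmic term (Theorem \ref{thm:lc}). The two phases should be given equal expected regret, and the greedy feedback should use the posterior mean of $B^\top\nabla_xV_\theta$, where $V_\theta$ is the value function.
\item If strong convexity is weakened to convexity, every schedule of the two phases can lose a power of $N$ (Example \ref{ex:separation}).
\end{itemize}

Because of the additive term, these results do not identify the exact order when the optimal regret is logarithmic. We do not claim that $q+1$ is the best factor. We also make no claim about the computational cost of the one-episode problems.

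\subsection{Related works}

Regret bounds for continuous-time episodic RL were proved in \cite{BGHZ} for linear-quadratic models and in \cite{GHZ,STZ} for LC models. Square-root bounds for nonlinear discrete-time systems with linearly parameterised dynamics appear in \cite{KKLOS}. For linear-quadratic models much is known about optimal rates: see \cite{SF} for the worst case, and \cite{Liu1,Liu2} for the dependence of minimax rates on the parameter set. Sharp local results for a scalar-state convex model are in \cite{Jia}. For general decision problems, \cite{FKQR} bounds the minimax regret through a complexity measure, and \cite{GL} identifies the optimal logarithmic regret at a fixed parameter. These works do not compare an algorithm with the optimum for an arbitrary prior.

The Bayes-optimal controller has been computed for a scalar example in \cite{AH} and characterised by a Hamilton--Jacobi--Bellman (HJB) equation in \cite{CKM}. An explicit solution of a minimax version of dual control is given in \cite{Ran}. The closest guarantees to ours concern bandits with independent arms. There, Thompson sampling makes at most twice the expected number of mistakes of any policy \cite{GM,SV}. We are not aware of such a guarantee for the regret of nonlinear control problems.

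Several ingredients are borrowed. The design rests on the Kiefer--Wolfowitz theorem \cite{KW}. Weighting actions by inverse gaps goes back to \cite{AL}, and it was combined with determinant maximisation in \cite{FGMZ,ZFLM} to obtain worst-case bounds for bandits. Our greedy feedback is a continuous-time form of the QMDP rule \cite{LCK}. Completing a martingale so that its bracket is deterministic is a classical device \cite{Bol}. The idea that an auxiliary experiment can make two experiments comparable appears in \cite{MPST}. The new steps are Lemma \ref{lem:compare}\ref{it:ours} and its use in a telescoping lower bound for $\cR^\star$.

\paragraph{Notation.}
For matrices, $\la\cdot,\cdot\ra$ and $|\cdot|$ are the Frobenius inner product and norm, $\preceq$ is the positive semidefinite order, and $\|\theta\|_G^2=\tr(\theta G\theta^\top)$. We fix an integer $N\ge3$ and write $\ell=\ln N$ and $W^*=\sup_{t\le T}|W_t|$. The generic constant $C$ depends only on $d,q,T,x_0$, a bound on $\Theta$ and the data in the assumptions. It never depends on the prior, on $N$ or on $\eps$. Statements in \cite{GHZ,STZ} are numbered as in the arXiv versions.

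\section{A Bayesian framework for episodic RL problems}

A parameter $\bs\theta$ is drawn once from a prior $\mu_0$ on $\Theta$. Each episode follows \eqref{eq:sde} with new noise, and the agent observes only the state.

\begin{Definition}\label{def:alg}
A \emph{learning algorithm} is a sequence $\bs\Psi=(\Psi_m)_{m\ge1}$ of $\cV$-valued random policies. Here $\Psi_m(t,x)$ is a jointly measurable function of $(t,x)$, of the paths observed in episodes $1,\dots,m-1$, and of an independent random seed.
\end{Definition}

Under (H.\ref{H:lc}) this includes all algorithms of \cite[Definition 2.1]{STZ}. The regret at $\theta$, the Bayesian regret and the Bayes-optimal regret are
\begin{gather*}
\cR(n,\bs\Psi,\theta)\coloneqq\sE_\theta\sum_{m=1}^n\Delta(\Psi_m,\theta),\qquad
\cR(n,\bs\Psi,\mu_0)\coloneqq\int\cR(n,\bs\Psi,\theta)\,\mu_0(\d\theta),\\
\cR^\star(n,\mu_0)\coloneqq\inf_{\bs\Psi}\cR(n,\bs\Psi,\mu_0).
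\end{gather*}

The data are summarised by $s=(S,G)$, where $S=\int\d X_t\,Z_t^\top$ and the Gram matrix $G=\int Z_tZ_t^\top\d t$ are integrals over all time observed so far. By Girsanov's theorem and Bayes' formula, the posterior at any stopping time of the observations is
\begin{equation}\label{eq:posterior}
\mu_s(\d\theta)\propto\exp\big(\la\theta,S\ra-\tfrac12\|\theta\|_G^2\big)\,\mu_0(\d\theta).
\end{equation}
It has a bounded density with respect to $\mu_0$.

\section{Cycle-based learning algorithm and main results}

\subsection{Universal designs}

For a posterior $\mu$, define the price and the information of a policy by
\[
r_\mu(\psi)\coloneqq\frac1N+\int\Delta(\psi,\theta)\,\mu(\d\theta),\qquad \cI_\mu(\psi)\coloneqq\int\cI(\psi,\theta)\,\mu(\d\theta).
\]

\begin{Definition}\label{def:design}
A \emph{design} for $\mu$ is a function $w:\cV\to[0,\infty)$, supported on at most $q^2+2$ policies, with $\sum_\psi w(\psi)r_\mu(\psi)=1$. Put $|w|=\sum_\psi w(\psi)$ and $\cI_\mu(w)=\sum_\psi w(\psi)\cI_\mu(\psi)$. The design is \emph{$\kappa$-universal} if $\cI_\mu(w)$ is invertible and
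\begin{equation}\label{eq:universal}
\tr\big(\cI_\mu(w)^{-1}\cI_\mu(\psi)\big)+\frac1{|w|}\le\kappa\,r_\mu(\psi),\qquad\forall\psi\in\cV .
\end{equation}
\end{Definition}

Thus $w(\psi)$ is the number of episodes given to $\psi$ per unit of regret. Condition \eqref{eq:universal} implies $\cI_\mu(\psi)/r_\mu(\psi)\preceq\kappa\,\cI_\mu(w)$ and $1/r_\mu(\psi)\le\kappa|w|$.

\begin{Proposition}\label{prop:design}
Suppose (H.\ref{H:basic}) and (H.\ref{H:growth}) hold, and let $\kappa>q+1$. Every posterior $\mu_s$ has a $\kappa$-universal design, which can be chosen measurably in $s$. Any sufficiently accurate maximiser of $\ln\det\cI_{\mu_s}(w)+\ln|w|$ is $\kappa$-universal.
\end{Proposition}

\subsection{The algorithm and its regret bound}

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a prior $\mu_0$, an upper bound $N$ on the horizon, $\eps,\beta>0$, and a measurable rule assigning a design to each posterior.}
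\For{$j=1,2,\dots$}{
Let $\mu_j$ be the current posterior and $w_j$ its design. Set the budget $b_j=\beta(1+\eps/\beta)^{j-1}$.\;
Run $\psi^e$ for $\lceil\eps\beta\rceil$ episodes.\;
Run each $\psi$ in the support of $w_j$ for $\lceil b_jw_j(\psi)\rceil$ episodes.\;
}
\caption{Learning with regret-priced designs}\label{alg}
\end{algorithm}

\medskip
Throughout we take
\begin{equation}\label{eq:beta}
\eps\in(0,\eps_0],\qquad\beta=C_0\,\eps^{-3}(\ln N)^2,
\end{equation}
where $\eps_0\le1/10$ is sufficiently small and $C_0\geq 1$ is sufficiently large. Both depend only on the same quantities as $C$. We write $\bs\Psi^{\mu_0}$ for the resulting algorithm.

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H:basic}) and (H.\ref{H:growth}) hold, and run Algorithm \ref{alg} with $(q+1+\eps)$-universal designs. Then for every prior $\mu_0$ on $\Theta$ and every $n\le N$,
\[
\cR(n,\bs\Psi^{\mu_0},\mu_0)\le(q+1+C\eps)\,\cR^\star(n,\mu_0)+C\eps^{-6}(\ln N)^4 .
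\]
At most $C\eps^{-4}(\ln N)^3$ cycles are started in the first $N$ episodes.
\end{Theorem}

The constants do not depend on the prior, so the theorem has a frequentist counterpart.

\begin{Corollary}\label{cor:minimax}
In the setting of Theorem \ref{thm:main}, let $\bs\Psi$ be any learning algorithm. There is a finite mixture $\bar{\bs\Psi}$ of algorithms $\bs\Psi^{\nu}$, with finitely supported priors $\nu$, such that
\[
\cR(N,\bar{\bs\Psi},\theta)\le(q+1+C\eps)\,\cR(N,\bs\Psi,\theta)+C\eps^{-6}(\ln N)^4,\qquad\forall\theta\in\Theta .
\]
\end{Corollary}

\subsection{Phased exploration and greedy exploitation for linear-convex models}

Under (H.\ref{H:lc}), let $V_\theta(t,x)$ be the value function for the known parameter $\theta=(A,B)$. For a probability measure $\mu$ on $\Theta$, define the greedy feedback
\begin{equation}\label{eq:greedy}
\psi_\mu(t,x)\coloneqq\argmin_{a\in\sR^p}\big\{f(t,x,a)+\la z_\mu(t,x),a\ra\big\},\qquad
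z_\mu(t,x)\coloneqq\int B^\top\nabla_xV_\theta(t,x)\,\mu(\d\theta).
\end{equation}
It is Lipschitz in $x$, uniformly in $\mu$. When $\mu$ is the point mass at $\theta$, it is the optimal feedback $\psi_\theta$.

\begin{Theorem}\label{thm:lc}
Suppose (H.\ref{H:basic}) and (H.\ref{H:lc}) hold. Run Algorithm \ref{alg} with $\eps=\eps_0$ and the design
\begin{equation}\label{eq:two}
w=\frac{\mathbf 1_{\{\psi^e\}}}{2r_\mu(\psi^e)}+\frac{\mathbf 1_{\{\psi_\mu\}}}{2r_\mu(\psi_\mu)} .
\end{equation}
Then for every prior $\mu_0$ on $\Theta$ and every $n\le N$,
\[
\cR(n,\bs\Psi^{\mu_0},\mu_0)\le C\big(\cR^\star(n,\mu_0)+(\ln N)^4\big).
\]
\end{Theorem}

This algorithm uses only uniformly Lipschitz feedbacks, so it is admissible in the sense of \cite{STZ}. The benchmark may use path-dependent controls of any size. Strong convexity cannot be dropped from Theorem \ref{thm:lc}.

\begin{Example}\label{ex:separation}
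Let $d=T=1$, $x_0=0$, $\mathbf A=[0,1]^2$, $\varphi=(x,a_1,a_2)$, $f=a_2$ and $g(x)=-x$. Let $\bs\theta=(0,\delta,0)$ with probability $1/3$ and $\bs\theta=(0,-\delta,0)$ otherwise, where $\delta=N^{-1/3}$. Any $\psi^e$ satisfying (H.\ref{H:basic}) has gap at least $\sE\int_0^1\alpha_{2,t}^2\,\d t\ge\lambda_0$.

The greedy action is $(0,0)$, which reveals nothing, until the log-likelihood ratio of $\delta$ against $-\delta$ reaches $\ln2$. Under the parameter $\delta$, the first $k$ exploration episodes give this ratio a drift of at most $2\delta^2k$ and a quadratic variation of at most $4\delta^2k$. With probability at least $1/2$ it therefore stays below $\ln2$ for $c\delta^{-2}$ such episodes, for some $c>0$. So every algorithm that uses only $\psi^e$ and the greedy action has Bayesian regret of order at least $\min(\delta^{-2},N\delta)=N^{2/3}$.

In contrast, playing $(1,0)$ for $\lceil2\delta^{-2}\ln N\rceil$ episodes and then committing gives regret $\cO(N^{1/3}\ln N)$. By Theorem \ref{thm:main}, universal designs achieve this order as well.
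\end{Example}

\paragraph{Sketched proofs of Theorems \ref{thm:main} and \ref{thm:lc}.}
Let $U$ be the optimal future regret, as a function of the posterior. We want to show that a cycle with budget $b$ lowers $U$ by about $b/\kappa$ on average. Summing over cycles would then bound our regret by $\kappa\cR^\star$.

In all but polylogarithmically many cycles, the posterior hardly moves. By \eqref{eq:universal}, any competitor must then incur regret of about $b/\kappa$ before it exceeds our cycle in length or in Gram matrix. It remains to show that our data are at least as useful as the competitor's. This does not follow from the ordering of Gram matrices. Adaptively collected data can be less informative than their Gram matrix suggests \cite{KDLMW}, and in a nonlinear system the features depend on the noise even under a fixed policy.

We resolve this by evaluating $U$ after a fictitious Gaussian observation. Its precision is larger than the information in one cycle, but much smaller than the information collected so far. The first property makes the comparison exact outside a negligible event. The second ensures that the prices $r_\mu(\psi)$ are almost unchanged.

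For Theorem \ref{thm:lc}, strong convexity shows that any information beyond that of the greedy feedback costs a proportional amount of regret. This makes the design \eqref{eq:two} universal.

\section{A regret bound for general experiments}\label{sec:general}

We prove a version of Theorem \ref{thm:main} that also serves for Theorem \ref{thm:lc}. An \emph{experiment} $e$ consists of a Borel loss $\Delta(e,\cdot):\Theta\to[0,\infty)$ and a progressively measurable $\sR^q$-valued path functional $Z$ of linear growth. Running $e$ reveals the solution of $\d X_t=\theta Z_t(X)\,\d t+\d W_t$ on $[0,T]$. Learning algorithms, information matrices and designs are defined for a family $\cE$ of experiments as they were for $\cV$. The loss chosen by an algorithm is required to be jointly measurable in the past and in $\theta$.

We assume (H.\ref{H:basic}) with $\cE$ in place of $\cV$. We also assume that there is $K\ge1$ such that for all $e\in\cE$ and $\theta\in\Theta$,
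\begin{equation}\label{eq:regular}
\Delta(\psi^e,\theta)\le K,\qquad\Delta(e,\theta)\le K\ell,\qquad\int_0^T|Z_t|^2\,\d t\le K\big(\ell+(W^*)^2\big)\quad\text{a.s.}
\end{equation}
For $0\le k\le N$, let $U_k(s)$ be the infimum of the expected loss over $k$ episodes under the prior $\mu_s$. Call a posterior \emph{concentrated} if it gives mass at least $1-N^{-4}$ to some set of diameter at most $1/\ell$. In this section, $C$, $C_0$ and $\eps_0$ may also depend on $K$ and on an upper bound for $\kappa$.

\begin{Theorem}\label{thm:general}
Let $\kappa\ge1$, and suppose that the design used by Algorithm \ref{alg} is $\kappa$-universal for $\cE$ whenever the posterior is concentrated. Then its expected loss over $n\le N$ episodes is at most $(1+C\eps)\kappa\,U_n(0)+C\beta^2$. It starts at most $C\beta\ell/\eps$ cycles.
\end{Theorem}

\begin{Remark}
The loss need not come from a control problem. With piecewise constant $Z$, and $\psi^e$ replaced by a list as in Remark \ref{rmk:scope}, the theorem covers Gaussian linear bandits with bounded features. It also covers episodic systems $x_{i+1}=\theta\varphi(x_i,a_i)+\xi_i$ with standard Gaussian noise and features of linear growth.
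\end{Remark}

\subsection{Comparison of adaptive and Gaussian experiments}

Clearly $0\le U_{k-1}\le U_k\le K\ell N$. The risk functions of all algorithms form a subset of the separable space $L^1(\mu_0)$. By \eqref{eq:posterior}, $U_k(s)$ is therefore an infimum over a countable family of algorithms that does not depend on $s$. In particular, $U_k$ is Borel, and nearly optimal algorithms can be chosen measurably in $s$.

For $\Gamma\succeq0$ and a bounded Borel function $F$, define
\[
P_\Gamma F(S,G)\coloneqq\sE\big[F(S+\bs\theta\Gamma+\xi\Gamma^{1/2},\,G+\Gamma)\big],
\]
where $\bs\theta\sim\mu_{(S,G)}$ and $\xi$ is an independent standard Gaussian $d\times q$ matrix. This is the mean of $F$ after a \emph{Gaussian observation of precision $\Gamma$}, that is, an experiment with deterministic $Z$ and Gram matrix $\Gamma$.

In the next lemma, $\bs\theta\sim\mu_s$, and experiments are run adaptively, one after another, until a bounded stopping time $\tau$ of the observations. We write $s'_t=(S'_t,G'_t)$ for the statistics collected by time $t$. Then $M_t=S'_t-\bs\theta G'_t=\int_0^t\d W_u\,Z_u^\top$.

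\begin{Lemma}\label{lem:compare}
Let $U=U_k$ with $k\le N$, and let $\Gamma,\Lambda\succeq0$ be deterministic.
\begin{enumerate}[(1)]
\item\label{it:complete} If $G'_\tau\preceq\Gamma$ a.s., then $\sE[P_{\Gamma-G'_\tau}F(s+s'_\tau)]=P_\Gamma F(s)$ for all bounded Borel $F$. In particular, $P_\Gamma P_\Lambda=P_{\Gamma+\Lambda}$.
\item\label{it:mono} $\sE[P_\Gamma U(s+s'_\tau)]\le P_\Gamma U(s)$. In particular, $P_\Gamma U$ is nonincreasing in $\Gamma$.
\item\label{it:theirs} $\sE[U(s+s'_\tau)]\ge P_\Lambda U(s)-K\ell N\,\sP(G'_\tau\not\preceq\Lambda)$.
\item\label{it:ours} $\sE[P_\Gamma U(s+s'_\tau)]\le P_{\Gamma+\Lambda}U(s)+K\ell N\big(1-\sP(\Lambda\preceq G'_\tau\preceq\Gamma)\big)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\ref{it:complete} Since $\mu_{s+s'_\tau}$ is the conditional law of $\bs\theta$, the left-hand side equals
\[
\sE\big[F\big(S+\bs\theta\Gamma+M_\tau+\xi(\Gamma-G'_\tau)^{1/2},\,G+\Gamma\big)\big].
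\]
For $u\in\sR^{d\times q}$, the process $\exp(\mathrm i\la u,M_t\ra+\frac12\|u\|^2_{G'_t})$, stopped at $\tau$, is a bounded martingale given $\bs\theta$. Hence
\[
\sE\big[e^{\mathrm i\la u,M_\tau+\xi(\Gamma-G'_\tau)^{1/2}\ra}\,\big|\,\bs\theta\big]
=\sE\big[e^{\mathrm i\la u,M_\tau\ra-\frac12\|u\|^2_{\Gamma-G'_\tau}}\,\big|\,\bs\theta\big]=e^{-\frac12\|u\|_\Gamma^2}.
\]
So, given $\bs\theta$, the matrix $M_\tau+\xi(\Gamma-G'_\tau)^{1/2}$ has the law of $\xi\Gamma^{1/2}$.

\ref{it:mono} If $\rho$ is the risk function of a fixed algorithm, then $\sE\int\rho\,\d\mu_{s+s'_\tau}=\int\rho\,\d\mu_s$. Taking infima proves the case $\Gamma=0$. In general, the Gaussian observation and the other data are independent given $\bs\theta$. We may thus reveal the Gaussian observation first and apply the case $\Gamma=0$ conditionally on it.

\ref{it:theirs} Let $\sigma=\tau\wedge\inf\{t:G'_t\not\preceq\Lambda\}$. By continuity, $G'_\sigma\preceq\Lambda$. Items \ref{it:complete} and \ref{it:mono} give $P_\Lambda U(s)\le\sE[U(s+s'_\sigma)]$, and $\sigma=\tau$ on $\{G'_\tau\preceq\Lambda\}$.

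\ref{it:ours} Let $\sigma=\tau\wedge\inf\{t:G'_t\not\preceq\Gamma\}$ and $E=\{\Lambda\preceq G'_\tau\preceq\Gamma\}$. On $E$ we have $\sigma=\tau$ and $\Gamma+\Lambda-G'_\sigma\preceq\Gamma$. By \ref{it:complete} and \ref{it:mono},
\[
P_{\Gamma+\Lambda}U(s)=\sE\big[P_{\Gamma+\Lambda-G'_\sigma}U(s+s'_\sigma)\big]\ge\sE\big[\mathbf 1_EP_\Gamma U(s+s'_\tau)\big].\qedhere
\]
\end{proof}

\subsection{Regular cycles}

Let $Y=\int_0^TZ_tZ_t^\top\d t$ be the Gram matrix of one episode. By \eqref{eq:regular} and the Gaussian tail of $W^*$, there is a constant $K_1\ge1$ such that for all $e$ and $\theta$,
\begin{equation}\label{eq:tail}
\sE_\theta\big[(1+\tr Y)\mathbf 1_{\{\tr Y>K_1\ell\}}\big]\le N^{-12}.
\end{equation}

Fix $n\le N$. Call a cycle \emph{complete} if it ends within the first $n$ episodes. Let $\cG_j$ be the information and $s_j=(S_j,G_j)$ the statistics at the start of cycle $j$, and put $G_j'=G_{j+1}-G_j$. The schedule of the cycle is $\cG_j$-measurable. Let $\bar G_j(\theta)$ be the sum of $\cI(e,\theta)$ over this schedule. The exploration episodes ensure that
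\begin{equation}\label{eq:floor}
\bar G_j(\theta)\succeq\lambda_0\eps\beta I_q=\lambda_0C_0\eps^{-2}\ell^2I_q .
\end{equation}

\begin{Lemma}\label{lem:chernoff}
For every complete cycle and every $\theta\in\Theta$,
\begin{equation}\label{eq:chernoff}
\sP_\theta\big((1-\eps)\bar G_j(\theta)\preceq G_j'\preceq(1+\eps)\bar G_j(\theta)\,\big|\,\cG_j\big)\ge1-N^{-10}.
\end{equation}
\end{Lemma}

\begin{proof}
We use the matrix Chernoff bound \cite[Theorem 1.1]{Tro} in the following form. Consider a sum of independent positive semidefinite $q\times q$ matrices of operator norm at most $R$, whose mean lies between $(1-\eps/2)I_q$ and $I_q$. Then the sum lies between $(1-\eps)I_q$ and $(1+\eps)I_q$, except with probability $2q\exp(-\eps^2/(24R))$.

Apply this to the matrices $\bar G_j(\theta)^{-1/2}Y\bar G_j(\theta)^{-1/2}\mathbf 1_{\{\tr Y\le K_1\ell\}}$ of the episodes in the cycle. By \eqref{eq:tail} and \eqref{eq:floor}, the condition on the mean holds, and we can take $R=K_1\eps^2/(\lambda_0C_0\ell)$. For large $C_0$ the exceptional probability is at most $N^{-11}$. The truncation has an effect with probability at most $N^{-11}$.
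\end{proof}

Write $\hat G=I_q+G$. The self-normalised martingale inequality states that, at any fixed time and with probability at least $1-\delta$,
\[
\|S-\bs\theta G\|^2_{\hat G^{-1}}\le d\ln\det\hat G+2\ln(1/\delta).
\]
See \cite{APS}, and the proof of \cite[Lemma 4.5]{STZ}, which applies to any adapted $Z$. Take $\delta=N^{-12}$, a union bound over episodes, and use \eqref{eq:tail} and the boundedness of $\Theta$. We obtain a constant $K_2$ such that, with probability at least $1-N^{-10}$, whenever at most $n$ episodes precede cycle $j$,
\begin{equation}\label{eq:confidence}
\ln\det\hat G_j\le K_2\ell\quad\text{and}\quad\bs\theta\in\cC_j\coloneqq\big\{\theta\in\Theta:\|\theta-S_j\hat G_j^{-1}\|^2_{\hat G_j}\le K_2\ell/4\big\}.
\end{equation}
Neither $K_1$ nor $K_2$ depends on $C_0$. The fictitious observation will have precision
\begin{equation}\label{eq:catalyst}
\Gamma_j\coloneqq\frac{\eps^3}{K_2\ell}\hat G_j,\qquad\text{so that}\quad\Gamma_j\preceq\Gamma_{j+1}\quad\text{and}\quad\|\theta-\theta'\|^2_{\Gamma_j}\le\eps^3\ \ \forall\theta,\theta'\in\cC_j .
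\end{equation}

\begin{Definition}
Cycle $j$ is \emph{regular} if it is complete, $\mu_j(\cC_j)\ge1-N^{-4}$, and the set $\{\theta\in\cC_j:\bar G_j(\theta)\preceq\Gamma_j/4\}$ has positive $\mu_j$-measure.
\end{Definition}

Regularity is a $\cG_j$-measurable event.

\begin{Lemma}\label{lem:regular}
\begin{enumerate}[(1)]
\item\label{it:few} With probability at least $1-N^{-4}$, at most $\beta$ of the cycles started in the first $n$ episodes are not regular.
\item\label{it:sandwich} Let $\bar G_j=\int\bar G_j(\theta)\,\mu_j(\d\theta)$ and $\Lambda_j=(1-7\eps)\bar G_j$. In a regular cycle, $\mu_j$ is concentrated, $\Lambda_j\preceq\Gamma_j$, and
\[
\sP\big(\Lambda_j\preceq G'_j\preceq\Gamma_j\,\big|\,\cG_j\big)\ge1-2N^{-4}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
\ref{it:few} By \eqref{eq:confidence} and Markov's inequality, the probability that cycle $j$ is started and $\mu_j(\cC_j)<1-N^{-4}$ is at most $N^{-6}$. There are at most $N$ cycles. So with probability at least $1-N^{-4}$ this never happens, \eqref{eq:confidence} holds, and the event in \eqref{eq:chernoff} occurs with $\theta=\bs\theta$ in every complete cycle.

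Almost surely on this event, a complete cycle that is not regular has $\bar G_j(\bs\theta)\not\preceq\Gamma_j/4$. Hence $G_j'\not\preceq\Gamma_j/8$, and
\[
\det\hat G_{j+1}\ge\Big(1+\frac{\eps^3}{8K_2\ell}\Big)\det\hat G_j .
\]
By \eqref{eq:confidence} there are at most $C\eps^{-3}\ell^2$ such cycles, with $C$ independent of $C_0$. At most one cycle is incomplete, and the claim follows for large $C_0$.

\ref{it:sandwich} Choose $\theta_0\in\cC_j$ with $\bar G_j(\theta_0)\preceq\Gamma_j/4$. By \eqref{eq:floor}, $\Gamma_j\succeq\ell^2I_q$. So $\cC_j$ has diameter at most $1/\ell$ by \eqref{eq:catalyst}, and $\mu_j$ is concentrated.

Let $\theta\in\cC_j$. The relative entropy of the law of the cycle under $\theta_0$, with respect to its law under $\theta$, is $\frac12\|\theta-\theta_0\|^2_{\bar G_j(\theta_0)}\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. The events in \eqref{eq:chernoff} for $\theta$ and for $\theta_0$ must therefore intersect, which gives
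\[
\tfrac{1-\eps}{1+\eps}\,\bar G_j(\theta_0)\preceq\bar G_j(\theta)\preceq\tfrac{1+\eps}{1-\eps}\,\bar G_j(\theta_0),\qquad\forall\theta\in\cC_j .
\]
Parameters outside $\cC_j$ contribute at most $2K_1\ell N^{-3}I_q\preceq\eps\bar G_j(\theta_0)$ to $\bar G_j$. Thus $\bar G_j\preceq(1+4\eps)\bar G_j(\theta_0)\preceq\Gamma_j$. If $\bs\theta\in\cC_j$ and the event in \eqref{eq:chernoff} occurs, then
\[
\Lambda_j\preceq(1-3\eps)\bar G_j(\theta_0)\preceq G_j'\preceq2\bar G_j(\theta_0)\preceq\Gamma_j .\qedhere
\]
\end{proof}

\subsection{Decrease of the optimal regret}

The next result is the lower bound that applies to every competitor.

\begin{Proposition}\label{prop:drop}
Suppose cycle $j$ is regular and has $m$ episodes, and let $m\le k\le N$. Then
\[
P_{\Gamma_j}U_k(s_j)\ge P_{\Gamma_j+\Lambda_j}U_{k-m}(s_j)+(1-C\eps)\,b_j/\kappa .
\]
\end{Proposition}

\begin{proof}
We condition on $\cG_j$ and drop the index $j$. The design is $\kappa$-universal by Lemma \ref{lem:regular}. Since $\bar G\succeq b\,\cI_\mu(w)$ and $m\ge b|w|$,
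\begin{equation}\label{eq:price}
\tr\big(\bar G^{-1}\cI_\mu(e)\big)+\frac1m\le\frac\kappa b\,r_\mu(e),\qquad\forall e\in\cE .
\end{equation}

\emph{Step 1: a small amount of data hardly changes the posterior.}
Consider any adaptive observations, stopped while their Gram matrix satisfies $G'\preceq\Gamma$, and suppose $\bs\theta=\theta\in\cC$. The log-likelihood ratio of $\theta'$ against $\theta$ is $\la\theta'-\theta,M\ra-\frac12\|\theta'-\theta\|_{G'}^2$. We have $\sE_\theta|M\Gamma^{-1/2}|^2\le dq$. By Doob's inequality, with probability at least $1-\eps$, the bound $|M\Gamma^{-1/2}|^2\le dq/\eps$ holds at all times. By \eqref{eq:catalyst}, on this event the oscillation of the log-likelihood over $\cC$ never exceeds
\[
\eta\coloneqq4\sqrt{dq}\,\eps .
\]
For a posterior $\nu$, let $\omega(\nu)$ be the oscillation of $\ln(\d\nu/\d\mu)$ over $\cC$.

\emph{Step 2: stopping a competitor.}
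Fix any statistics $\tilde s$, and any algorithm run for $k$ episodes under the prior $\nu_0=\mu_{\tilde s}$. Let $e_i$, $Y_i$ and $\nu_i$ be its $i$-th experiment, the Gram matrix of that episode, and the posterior after it. Define
\[
Q_i\coloneqq\sum_{l=1}^i\Big(\tr(\bar G^{-1}Y_l)+\frac1m\Big),\qquad\tau\coloneqq\min\{i:Q_i\ge1-8\eps\}.
\]
Then $\tau\le m$, and $\sum_{l<\tau}Y_l\preceq\Lambda\preceq\Gamma$. By \eqref{eq:tail} and \eqref{eq:floor}, $\tr(\bar G^{-1}Y_\tau)\le\eps$ except with probability $N^{-11}$, and in that case $\sum_{l\le\tau}Y_l\preceq\Lambda$.

After episode $\tau$, at least $k-m$ episodes remain. Their conditional expected loss is at least $U_{k-m}$ evaluated at the current statistics. By Lemma \ref{lem:compare}\ref{it:theirs}, the total expected loss of the algorithm is at least
\begin{equation}\label{eq:split}
\sE\sum_{i\le\tau}\Delta(e_i,\bs\theta)+P_\Lambda U_{k-m}(\tilde s)-C .
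\end{equation}

\emph{Step 3: the loss before stopping.}
Suppose that $\omega(\nu_0)\le\eta$. Let $E_i=\{i\le\tau,\ \omega(\nu_{i-1})\le2\eta\}$, and let $\sE_{i-1}$ denote expectation given the seed and the first $i-1$ episodes. On $E_i$, put $c_i=\inf_\cC\d\nu_{i-1}/\d\mu$. Then $c_i\le1/\mu(\cC)\le2$, and $\d\nu_{i-1}/\d\mu\le e^{2\eta}c_i$ on $\cC$. By \eqref{eq:price} and \eqref{eq:regular}, on $E_i$ we have
\begin{align*}
\sE_{i-1}\big[\mathbf 1_\cC(\bs\theta)(Q_i-Q_{i-1})\big]&\le e^{2\eta}c_i\,\frac\kappa b\,r_\mu(e_i),\\
\sE_{i-1}\big[\Delta(e_i,\bs\theta)\big]&\ge c_i\big(r_\mu(e_i)-N^{-1}-K\ell N^{-4}\big)\ge c_i\,r_\mu(e_i)-C/N .
\end{align*}
Combining the two inequalities and summing over $i\le m\le N$ gives
\[
\sE\sum_{i\le\tau}\Delta(e_i,\bs\theta)\ge e^{-2\eta}\,\frac b\kappa\,\sE\Big[\mathbf 1_\cC(\bs\theta)\sum_i\mathbf 1_{E_i}(Q_i-Q_{i-1})\Big]-C .
\]
By Step 1, given $\bs\theta\in\cC$, the events $E_1,\dots,E_\tau$ all occur with probability at least $1-\eps$. The inner sum then equals $Q_\tau\ge1-8\eps$. So the right-hand side is at least $(1-C\eps)\nu_0(\cC)b/\kappa-C$.

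\emph{Step 4: averaging.}
Take the infimum over algorithms in \eqref{eq:split}. For every $\tilde s$,
\[
U_k(\tilde s)\ge P_\Lambda U_{k-m}(\tilde s)+(1-C\eps)\frac b\kappa\,\mu_{\tilde s}(\cC)\,\mathbf 1_{\{\omega(\mu_{\tilde s})\le\eta\}}-C .
\]
Now let $\tilde s$ be obtained from $s$ by a Gaussian observation of precision $\Gamma$, and take expectations. By Step 1,
\[
\sE\big[\mu_{\tilde s}(\cC)\mathbf 1_{\{\omega(\mu_{\tilde s})\le\eta\}}\big]=\sP\big(\bs\theta\in\cC,\ \omega(\mu_{\tilde s})\le\eta\big)\ge(1-\eps)(1-N^{-4}).
\]
Every design has $|w|\ge1/(K\ell+1)$, so $b\le(K\ell+1)N$ and $bN^{-4}\le C$. All additive constants are absorbed into $C\eps b/\kappa$, because $b\ge\beta\ge1/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\bar\jmath$ be the number of cycles started in the first $n$ episodes, and let $t_j$ be the number of episodes before cycle $j$. Define
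\[
\Phi_j\coloneqq P_{\Gamma_j}U_{n-t_j}(s_j)\quad\text{for }j\le\bar\jmath,\qquad\Phi_j\coloneqq0\quad\text{for }j>\bar\jmath .
\]
By Lemma \ref{lem:compare}\ref{it:mono} and $\Gamma_j\preceq\Gamma_{j+1}$, we have $\Phi_1\le U_n(0)$ and $\sE[\Phi_{j+1}|\cG_j]\le\Phi_j$ for all $j$. If cycle $j$ is regular, then Lemma \ref{lem:compare}\ref{it:ours}, Lemma \ref{lem:regular}\ref{it:sandwich} and Proposition \ref{prop:drop} give
\begin{align*}
\sE[\Phi_{j+1}|\cG_j]&\le\sE\big[P_{\Gamma_j}U_{n-t_{j+1}}(s_{j+1})\,\big|\,\cG_j\big]\\
&\le P_{\Gamma_j+\Lambda_j}U_{n-t_{j+1}}(s_j)+C\ \le\ \Phi_j-(1-C\eps)\,b_j/\kappa .
\end{align*}
Since $\Phi_j\ge0$, summation yields
\begin{equation}\label{eq:telescope}
(1-C\eps)\,\sE\sum_{j\text{ regular}}b_j\le\kappa\,U_n(0).
\end{equation}

Let $F=\sum_{j\le\bar\jmath}b_j$. Cycle $j$ has at least $b_j/(K\ell+1)$ episodes, so $\sum_{j<\bar\jmath}b_j\le(K\ell+1)N$. This shows that $\bar\jmath\le C\beta\ell/\eps$ and $F\le\beta+C\ell N$. By the choice of budgets, $b_{\bar\jmath}\le\beta+\eps F/\beta$. On the event in Lemma \ref{lem:regular}\ref{it:few}, the cycles that are not regular therefore have total budget at most $\beta b_{\bar\jmath}\le\beta^2+\eps F$. Together with \eqref{eq:telescope}, this gives
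\[
\sE[F]\le(1+C\eps)\kappa\,U_n(0)+C\beta^2 .
\]
Finally, given $\cG_j$, the expected loss of cycle $j$ is at most $b_j+(q^2+2)K\ell+K\lceil\eps\beta\rceil\le(1+C\eps)b_j$. As $\{j\le\bar\jmath\}\in\cG_j$, the total expected loss is at most $(1+C\eps)\sE[F]$.
\end{proof}

\section{Proofs of Proposition \ref{prop:design}, Theorem \ref{thm:main} and Corollary \ref{cor:minimax}}

Under (H.\ref{H:growth}), Gronwall's inequality gives $\sup_t|X_t|\le C(1+W^*)$ for all $\psi\in\cV$ and $\theta\in\Theta$. So $\Delta$ and $\cI$ are bounded, and so is the second moment of the cost of an episode.

\begin{proof}[Proof of Proposition \ref{prop:design}]
Let $\mu=\mu_s$ and $D_\mu(\psi)=r_\mu(\psi)^{-1}\diag(\cI_\mu(\psi),1)$. These matrices form a bounded set, and $D_\mu(\psi^e)\succ0$. Let $D^*$ maximise $\ln\det$ over their closed convex hull. The derivative of $\ln\det$ at $D^*$ in the direction $D_\mu(\psi)-D^*$ is nonpositive, that is,
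\[
\tr\big((D^*)^{-1}D_\mu(\psi)\big)\le q+1,\qquad\forall\psi\in\cV .
\]
The same bound holds with $\kappa$ in place of $q+1$ for all matrices near $D^*$. By strict concavity, these include all sufficiently accurate maximisers. A convex combination $\sum\pi(\psi)D_\mu(\psi)$ equals $\diag(\cI_\mu(w),|w|)$ for $w=\pi/r_\mu$, so this bound is \eqref{eq:universal}. By Carath\'eodory's theorem, $q^2+2$ policies suffice.

For measurability, choose a countable $\cV_0\subset\cV$ whose pairs $(\Delta(\psi,\cdot),\cI(\psi,\cdot))$ are $L^1(\mu_0)$-dense among those of $\cV$. Then $D_\mu(\cV_0)$ is dense in $D_\mu(\cV)$ for every posterior $\mu$. Enumerate the rational probability vectors $\pi$ on $\cV_0$ with at most $q^2+2$ atoms, and take the first one for which \eqref{eq:universal} holds on $\cV_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The family $\cE=\cV$ satisfies \eqref{eq:regular}, and $U_n(0)=\cR^\star(n,\mu_0)$. Apply Theorem \ref{thm:general} with $\kappa=q+1+\eps$ and insert \eqref{eq:beta}.
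\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
For any algorithm, the relative entropy between the laws of $N$ episodes under $\theta$ and $\theta'$ is at most $CN|\theta-\theta'|^2$. By Pinsker's inequality and the moment bound, the expected costs are uniformly equicontinuous in $\theta$, for fixed $N$. Hence so are the functions $\cR(N,\bs\Psi',\cdot)$, as $\bs\Psi'$ ranges over all algorithms. It thus suffices to prove the bound on a sufficiently fine finite subset $\Theta_0\subset\Theta$.

Let $\kappa'=q+1+C\eps$ be the factor in Theorem \ref{thm:main}. Let $\mathcal D\subset\sR^{\Theta_0}$ be the convex hull of the vectors
\[
\big(\cR(N,\bs\Psi^\nu,\theta)-\kappa'\,\cR(N,\bs\Psi,\theta)\big)_{\theta\in\Theta_0},
\]
where $\nu$ ranges over the priors on $\Theta_0$. By Theorem \ref{thm:main}, for each $\nu$ some element of $\mathcal D$ has $\nu$-average at most $C\eps^{-6}\ell^4$. By the separating hyperplane theorem, some element of $\mathcal D$ has all its coordinates below $C\eps^{-6}\ell^4+1$. Its weights define $\bar{\bs\Psi}$.
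\end{proof}

\section{Proof of Theorem \ref{thm:lc}}

Assume (H.\ref{H:basic}) and (H.\ref{H:lc}). We recall the following facts from \cite[Lemma 2.3, Proposition 2.4 and Theorem 2.5]{GHZ}; the constants are uniform over bounded sets of parameters.
\begin{itemize}
\item The minimiser of $a\mapsto f(t,x,a)+\la z,a\ra$ is Lipschitz in $(x,z)$ and bounded at the origin.
\item The initial value $u_\theta(t,x)$ of the adjoint process is Lipschitz in $x$ and bounded at $x=0$.
\item The minimiser with $z=B^\top u_\theta(t,x)$ is an optimal feedback.
\end{itemize}
By convexity, $u_\theta(t,x)$ is a subgradient of $V_\theta(t,\cdot)$ at $x$. Being continuous, it equals $\nabla_xV_\theta$. Hence the feedbacks \eqref{eq:greedy} are uniformly Lipschitz. Fix $L_1$ such that $|\psi_\mu(t,x)|$ and $|\psi^e(t,x)|$ are at most $L_1(1+|x|)$ for all $\mu$.

Let $H_\mu(t,x,a)=f(t,x,a)+\la z_\mu(t,x),a\ra$ and $\gamma_\mu=H_\mu-\min_aH_\mu$. We write $\gamma_\theta$ when $\mu$ is the point mass at $\theta$.

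\begin{Lemma}\label{lem:advantage}
For all probability measures $\mu,\nu$ on $\Theta$ and all $t,x,x',a$,
\begin{gather}
\gamma_\mu(t,x,a)\ge\tfrac\lambda2|a-\psi_\mu(t,x)|^2,\label{eq:strong}\\
\gamma_\nu(t,x,a)\le2\gamma_\mu(t,x,a)+C(1+|x|^2),\qquad\gamma_\mu(t,x',a)\le2\gamma_\mu(t,x,a)+C|x-x'|^2.\label{eq:shift}
\end{gather}
Moreover, for all $\psi\in\cV$ and $\theta\in\Theta$,
\begin{gather}
\Delta(\psi,\theta)=\sE_\theta\int_0^T\gamma_\theta(t,X_t,\alpha_t)\,\d t,\label{eq:identity}\\
\cI(\psi,\theta)\preceq2\,\cI(\psi_\mu,\theta)+C\big(\Delta(\psi,\theta)+\Delta(\psi_\mu,\theta)\big)I_q .\label{eq:info}
\end{gather}
In particular, $\Delta(\psi_\mu,\theta)\le C$.
\end{Lemma}

\begin{proof}
Strong convexity gives \eqref{eq:strong}. Let $H,H'$ be $\lambda$-strongly convex functions on the domain of $h$ whose difference is $c$-Lipschitz. Let $\gamma,\gamma'$ be their excesses over their minima, and let $a'$ minimise $H'$. Then
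\[
\gamma'(a)\le H(a)-H(a')+c|a-a'|\le\gamma(a)+\tfrac12\gamma'(a)+c^2/\lambda .
\]
Taking $c=C(1+|x|)$ and $c=C|x-x'|$ proves \eqref{eq:shift}.

The function $V_\theta$ is the cost of the Lipschitz feedback $\psi_\theta$, whose running cost has quadratic growth \cite[Proposition 1.1]{STZ}. By linear parabolic theory, it lies in $W^{1,2}_{r,\mathrm{loc}}$ for every $r<\infty$ and solves the Kolmogorov equation of $\psi_\theta$ almost everywhere. Since $\psi_\theta$ minimises the Hamiltonian, this is the HJB equation
\[
\partial_tV_\theta+\tfrac12\tr\nabla_x^2V_\theta+\la Ax,\nabla_xV_\theta\ra+\min_aH_\theta=0 .
\]
The It\^o--Krylov formula \cite[Section 2.10]{Kry}, after localisation, gives \eqref{eq:identity}. The stochastic integral has mean zero because $\nabla_xV_\theta$ has linear growth.

Finally, take a weak solution $(X,W)$ for $\psi$, with features $Z$. Drive the feedbacks $\psi_\theta$ and $\psi_\mu$ by the same $W$, and call their features $Z^\theta$ and $Z^\mu$. By Gronwall's inequality, \eqref{eq:strong} and \eqref{eq:identity},
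\[
\sE_\theta\int_0^T|Z_t-Z_t^\theta|^2\,\d t\le C\,\sE_\theta\int_0^T|\alpha_t-\psi_\theta(t,X_t)|^2\,\d t\le C\Delta(\psi,\theta).
\]
The same bound holds for $Z^\mu$ with $\Delta(\psi_\mu,\theta)$. Now use $ZZ^\top\preceq2Z^\mu(Z^\mu)^\top+2|Z-Z^\mu|^2I_q$.
\end{proof}

Once the posterior is concentrated, no policy does much better than $\psi_\mu$ in a single episode.

\begin{Lemma}\label{lem:greedy}
If $\mu$ is concentrated, then for every $\psi\in\cV$,
\[
r_\mu(\psi_\mu)\le C\zeta,\qquad\text{where}\quad\zeta\coloneqq\frac1N+\int\min\{1,\Delta(\psi,\theta)\}\,\mu(\d\theta).
\]
\end{Lemma}

\begin{proof}
Since $r_\mu(\psi_\mu)\le C$, we may assume that $\zeta$ is below a small constant. Let $\cC\subset\Theta$ have diameter at most $1/\ell$ and mass at least $1-N^{-4}$. Put $\cC'=\{\theta\in\cC:\Delta(\psi,\theta)\le1\}$. Then $\mu(\Theta\setminus\cC')\le\zeta$. Fix $\theta_0\in\cC'$.

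Define $\bar\gamma(t,x)=\int\gamma_\theta(t,x,\psi_\mu(t,x))\,\mu(\d\theta)$. Since $H_\mu=\int H_\theta\,\mu(\d\theta)$,
\begin{equation}\label{eq:average}
\int\gamma_\theta(t,x,a)\,\mu(\d\theta)=\bar\gamma(t,x)+\gamma_\mu(t,x,a).
\end{equation}
So $\bar\gamma$ is the minimum over $a$ of the left-hand side, and \eqref{eq:shift} yields
\begin{equation}\label{eq:bargamma}
\bar\gamma(t,x)\le C(1+|x|^2),\qquad\bar\gamma(t,x')\le2\bar\gamma(t,x)+C|x-x'|^2 .
\end{equation}

Run $\psi$. By \eqref{eq:shift} and $\Delta(\psi,\theta_0)\le1$, the integral $\int_0^T\gamma_\mu(t,X_t,\alpha_t)\,\d t$ is a.s.\ finite under $\theta_0$, and hence under every parameter. Let $\sigma$ be the first time at which the running integral reaches $\ell$, and $\sigma=T$ if there is none. Let $X^\circ$ be the state of $\psi_\mu$ driven by the same parameter and noise. By \eqref{eq:strong} and Gronwall's inequality,
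\begin{equation}\label{eq:couple}
\sup_{t\le\sigma}|X_t-X_t^\circ|^2\le C\int_0^\sigma\gamma_\mu\,\d t,\qquad
\sup_{t\le\sigma}|X_t|^2+\int_0^\sigma|Z_t|^2\,\d t\le C\big(\ell+(W^*)^2\big).
\end{equation}

Let $F$ be a function of the path up to $\sigma$ with $0\le F\le C(\ell+\sup_{t\le\sigma}|X_t|^2)$. We claim that
\begin{equation}\label{eq:change}
\sE_{\theta'}[F]\le C\,\sE_\theta[F]+C/N,\q\forall\theta,\theta'\in\cC .
\end{equation}
Under $\theta'$, the log-likelihood ratio of $\theta'$ against $\theta$ up to time $\sigma$ is
\[
\Big\la\theta'-\theta,\int_0^\sigma\d W_t\,Z_t^\top\Big\ra+\frac12\int_0^\sigma|(\theta'-\theta)Z_t|^2\,\d t .
\]
By \eqref{eq:couple} and the exponential martingale inequality, both $\int_0^\sigma|Z_t|^2\,\d t$ and $|\int_0^\sigma\d W_t\,Z_t^\top|$ are at most $C\ell$ outside an event of probability $N^{-4}$. As $|\theta'-\theta|\le1/\ell$, the ratio is then at most $C$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $C\ell N^{-2}$. This proves \eqref{eq:change}. The same argument applies to the policy $\psi_\mu$, for which $\sigma=T$.

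Set $y=\sE_{\theta_0}\int_0^\sigma(\bar\gamma+\gamma_\mu)\,\d t<\infty$, with the integrands evaluated along $(X,\alpha)$. By \eqref{eq:average}, $y$ is the $\mu$-average of $\sE_{\theta_0}\int_0^\sigma\gamma_\theta\,\d t$. For $\theta\in\cC'$, this quantity is at most $C\Delta(\psi,\theta)+C/N$, by \eqref{eq:shift}, \eqref{eq:change} and \eqref{eq:identity}. For every $\theta$, it is at most $C(1+y)$, by \eqref{eq:shift} and \eqref{eq:couple}. Hence $y\le C\zeta+C\zeta(1+y)$, and so $y\le C\zeta$.

Note that $\ell\,\sP_{\theta_0}(\sigma<T)\le y$. For any event $E$, the Gaussian tail of $W^*$ gives
\begin{equation}\label{eq:event}
\sE\big[\mathbf 1_E(1+(W^*)^2)\big]\le C\ell\,\sP(E)+1/N .
\end{equation}
Splitting the time integral at $\sigma$ and using \eqref{eq:bargamma} and \eqref{eq:couple}, we obtain
\[
\sE_{\theta_0}\int_0^T\bar\gamma(t,X_t^\circ)\,\d t\le Cy+C\,\sE_{\theta_0}\big[\mathbf 1_{\{\sigma<T\}}(1+(W^*)^2)\big]\le C\zeta .
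\]
Finally, \eqref{eq:identity} and \eqref{eq:change} for the policy $\psi_\mu$ show that
\[
\int\Delta(\psi_\mu,\theta)\,\mu(\d\theta)\le C\,\sE_{\theta_0}\int_0^T\bar\gamma(t,X^\circ_t)\,\d t+C/N\le C\zeta .\qedhere
\]
\end{proof}

The class $\cV$ does not satisfy \eqref{eq:regular}, because its controls can be arbitrarily large. We replace it by a family of experiments that does. For $\psi\in\cV$, let
\[
D_t\coloneqq\int_0^t\big(|\alpha_u|-L_1(1+|X_u|)\big)_+^2\,\d u,\qquad\sigma_0\coloneqq T\wedge\inf\{t:D_t\ge\ell\}.
\]
By Gronwall's inequality and \eqref{eq:strong},
\begin{equation}\label{eq:energy}
\int_0^t|Z_u|^2\,\d u\le C\big(1+D_t+(W^*)^2\big),\qquad\sE_\theta[D_T]\le C\Delta(\psi,\theta).
\end{equation}
Let $e_\psi$ be the experiment with features $Z_t\mathbf 1_{\{t\le\sigma_0\}}$ and loss $\min\{\Delta(\psi,\theta),K\ell\}$. Let $e_*$ be a Gaussian observation of precision $I_q$ with loss $1$. For a large constant $K$, the family $\cE=\{e_\psi:\psi\in\cV\}\cup\{e_*\}$ satisfies \eqref{eq:regular}, and the truncation changes neither $\psi^e$ nor any $\psi_\mu$. From now on, $U_k$ is the optimal loss for this family.

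\begin{Lemma}\label{lem:large}
For all $n\le N$, $U_n(0)\le C\,\cR^\star(n,\mu_0)+C$.
\end{Lemma}

\begin{proof}
Fix $1\le k\le N$ and statistics $s$, and run a policy $\psi\in\cV$ for one episode with $\bs\theta\sim\mu_s$. An algorithm for $\cE$ may start with $e_\psi$ or with $e_*$, and then continue nearly optimally. Therefore
\begin{equation}\label{eq:bellman}
U_k(s)\le\sE[\Delta(\psi,\bs\theta)]+\sE[U_{k-1}(s+s'_{\sigma_0})],\qquad U_{k-1}\le U_k\le1+P_{I_q}U_{k-1}.
\end{equation}

Define $\sigma_{i+1}=T\wedge\inf\{t\ge\sigma_i:\int_{\sigma_i}^t|Z_u|^2\,\d u\ge1\}$. The Gram matrix collected on $[\sigma_i,\sigma_{i+1}]$ is at most $I_q$. By Lemma \ref{lem:compare}\ref{it:theirs}, applied conditionally at time $\sigma_i$, and by \eqref{eq:bellman}, the conditional mean of $U_{k-1}$ falls by at most $1$ over this interval.

The number of nontrivial intervals is at most $\mathbf 1_{\{\sigma_0<T\}}(1+\int_0^T|Z_t|^2\,\d t)$. Since $\ell\,\sP(\sigma_0<T)\le\sE[D_T]$, its mean is at most $C\,\sE[\Delta(\psi,\bs\theta)]+C/N$, by \eqref{eq:event} and \eqref{eq:energy}. Consequently,
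\[
U_k(s)\le C\,\sE[\Delta(\psi,\bs\theta)]+C/N+\sE[U_{k-1}(s+s'_T)].
\]
Iterating this inequality along any learning algorithm, with $U_0=0$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
By Theorem \ref{thm:general} and Lemma \ref{lem:large}, it suffices to show that \eqref{eq:two} is $C$-universal for $\cE$ whenever $\mu$ is concentrated. Write $r=r_\mu(\psi_\mu)$. Since $r_\mu(\psi^e)\le C$,
\[
\cI_\mu(w)\succeq C^{-1}I_q+\frac{\cI_\mu(\psi_\mu)}{2r},\qquad|w|\ge\frac1{2r}.
\]

Let $e\in\cE$. Then $r\le Cr_\mu(e)$. For $e=e_\psi$ this is Lemma \ref{lem:greedy}, and for $e=e_*$ it holds because $r_\mu(e_*)\ge1$. Moreover, \eqref{eq:info} holds with $e$ in place of $\psi$. This is clear for $e_*$. For $e_\psi$, use $\cI(e_\psi,\theta)\preceq\cI(\psi,\theta)$ if $\Delta(\psi,\theta)\le K\ell$, and $\cI(e_\psi,\theta)\preceq C\ell I_q$ otherwise. Integrating over $\mu$ gives $\cI_\mu(e)\preceq2\,\cI_\mu(\psi_\mu)+Cr_\mu(e)I_q$. Hence
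\[
\tr\big(\cI_\mu(w)^{-1}\cI_\mu(e)\big)+\frac1{|w|}\le(4q+2)r+Cr_\mu(e)\le Cr_\mu(e).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, in Advances in Neural Information Processing Systems, 2011.

\bibitem{AL} N. Abe and P. M. Long, \emph{Associative reinforcement learning using linear probabilistic concepts}, in International Conference on Machine Learning, 1999.

\bibitem{AH} K. J. \AA str\"om and A. Helmersson, \emph{Dual control of an integrator with unknown gain}, Comput. Math. Appl., 12A (1986), pp. 653--662.

\bibitem{BGHZ} M. Basei, X. Guo, A. Hu, and Y. Zhang, \emph{Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon}, J. Mach. Learn. Res., 23 (2022); arXiv:2006.15316.

\bibitem{Bol} E. Bolthausen, \emph{Exact convergence rates in some martingale central limit theorems}, Ann. Probab., 10 (1982), pp. 672--688.

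\bibitem{CKM} S. N. Cohen, C. Knochenhauer, and A. Merkel, \emph{Optimal adaptive control with separable drift uncertainty}, SIAM J. Control Optim., 2025.

\bibitem{Fel} A. A. Feldbaum, \emph{Dual control theory I--IV}, Automation and Remote Control, 21--22 (1960--1961).

\bibitem{FGMZ} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, \emph{Adapting to misspecification in contextual bandits}, in Advances in Neural Information Processing Systems, 2020.

\bibitem{FKQR} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, \emph{The statistical complexity of interactive decision making}, arXiv:2112.13487, 2021.

\bibitem{GL} T. L. Graves and T. L. Lai, \emph{Asymptotically efficient adaptive choice of control laws in controlled Markov chains}, SIAM J. Control Optim., 35 (1997), pp. 715--743.

\bibitem{GM} S. Guha and K. Munagala, \emph{Stochastic regret minimization via Thompson sampling}, in Conference on Learning Theory, 2014.

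\bibitem{GHZ} X. Guo, A. Hu, and Y. Zhang, \emph{Reinforcement learning for linear-convex models with jumps via stability analysis of feedback controls}, SIAM J. Control Optim., 61 (2023); arXiv:2104.09311.

\bibitem{Jia} C. Jia, \emph{Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control}, arXiv:2609.33154, 2026.

\bibitem{KKLOS} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, \emph{Information theoretic regret bounds for online nonlinear control}, in Advances in Neural Information Processing Systems, 2020.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KDLMW} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, \emph{Near-optimal inference in adaptive linear regression}, arXiv:2107.02266.

\bibitem{KW} J. Kiefer and J. Wolfowitz, \emph{The equivalence of two extremum problems}, Canad. J. Math., 12 (1960), pp. 363--366.

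\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LCK} M. L. Littman, A. R. Cassandra, and L. P. Kaelbling, \emph{Learning policies for partially observable environments: scaling up}, in International Conference on Machine Learning, 1995.

\bibitem{Liu1} Z. Liu, \emph{Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR}, arXiv:2609.37063, 2026.

\bibitem{Liu2} Z. Liu, \emph{Minimax regret rates for adaptive LQG control on fixed parameter sets}, arXiv:2611.01739, 2026.

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica, 89 (2021), pp. 475--506.

\bibitem{Ran} A. Rantzer, \emph{Minimax optimal dual control: the single input case}, arXiv:2604.18550, 2026.

\bibitem{RT} P. Rusmevichientong and J. N. Tsitsiklis, \emph{Linearly parameterized bandits}, Math. Oper. Res., 35 (2010), pp. 395--411.

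\bibitem{SV} M. Sellke and G. Valiant, \emph{Thompson sampling is 2-competitive for mistakes}, arXiv:2607.12389, 2026.

\bibitem{SF} M. Simchowitz and D. J. Foster, \emph{Naive exploration is optimal for online LQR}, in International Conference on Machine Learning, 2020.

\bibitem{STZ} L. Szpruch, T. Treetanthiploet, and Y. Zhang, \emph{Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models}, arXiv:2112.10264, 2021.

\bibitem{Tro} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp. 389--434.

\bibitem{ZFLM} Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro, \emph{Contextual bandits with large action spaces: made practical}, in International Conference on Machine Learning, 2022.

\end{thebibliography}
\end{document}
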